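# The stability threshold for STFT phase retrieval with Hermite windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(k,n)$ be the largest $L^2$-local stability constant for one-dimensional STFT phase retrieval with the $k$-th Hermite window, among signals of Hermite degree at most $n$. The competing signal is arbitrary. We show that $\log M(k,n)$ is comparable to $\log n+(n-k)_+^{3/2}/\sqrt n$ for all $k$ and all large $n$. In particular, the constant grows polynomially in $n$ exactly when $(n-k)_+=O(n^{1/3}\log^{2/3}n)$, and no Hermite window brings it below $cn^{1/4}$.

## 1. Introduction

In STFT phase retrieval one observes the modulus of
$$V_gf(x,\omega)=\int_{\mathbb R}f(t)\overline{g(t-x)}e^{-2\pi it\omega}\,dt$$
and tries to determine $f$ up to a unimodular factor. The recovery is *locally stable at $f$* if, for some finite $C(f)$,
$$\inf_{|\lambda|=1}\|u-\lambda f\|_{L^2(\mathbb R)}\le C(f)\,\big\||V_gu|-|V_gf|\big\|_{L^2(\mathbb R^2)}\qquad\text{for all }u\in L^2(\mathbb R).$$

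Bertolini, de Dios Pont, Pineau, Ramos and Taylor [7, Theorem 1.5] proved this inequality when $g$ is a Hermite function and $f$ is a finite Hermite expansion. They ask how the constant depends on the signal and what role the Hermite windows play [7, Section 3.1]. They also observe that the zeros of the ambiguity functions of these windows might harm stability.

The purpose of this article is to find out how small the constant in their theorem can be. We construct examples for every Hermite window and then prove that they are optimal, up to absolute constants in the exponents.

### 1.1. History and preliminaries

Phase retrieval from frames is never uniformly stable in infinite dimensions [9, 2]. For the Gaussian window, Grohs and Rathmair [10] related local stability in Sobolev norms to a Cheeger constant. Alaifari, Pineau, Taylor and Wellershoff [4] found dense sets of stable and of unstable signals in such norms. The $L^2$ theory begins with [7]. See also [8] for a related estimate at the Gaussian.

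The closest lower bound is due to Alaifari and Grohs [3], who compare the sum and the difference of two distant Gaussians. Truncating their example gives exponential growth in the degree for the Gaussian window. Our examples use the same sum and difference device.

In the positive direction, Alaifari and Yang [5] exploit the fact that higher Hermite functions have wider ambiguity functions. They use several windows to cover each other's zeros, and their estimates contain a truncation error. Here there is a single window and no error term.

#### 1.1.1. Function spaces

Let $dA$ be area measure on $\mathbb C$ divided by $\pi$, and let $\|\cdot\|_p$ be the norm of $L^p(dA)$. The Fock space $\mathcal F$ has norm $\|\cdot\|$ and orthonormal basis $e_m=z^m/\sqrt{m!}$. We write $\mathcal P_n$ for the polynomials of degree at most $n$ and $\Pi_n$ for the projection onto them. The shifts $W_zf(\zeta)=f(\zeta-z)e^{\bar z\zeta-|z|^2/2}$ are unitary. Put
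$$T_jf(z)=\langle f,W_ze_j\rangle=\frac{e^{-|z|^2/2}}{\sqrt{j!}}(\partial-\bar z)^jf(z),\qquad S_Kf=\Big(\sum_{j\le K}|T_jf|^2\Big)^{1/2}.$$

Up to normalization, $T_k$ is the STFT with the $k$-th Hermite window. In the notation of [7], $T_ke_m=(-1)^ke^{-|z|^2/2}\Phi_{k,m}$.

We recall some standard facts (see [1]). Each $T_j$ is an isometry, $L^2(dA)=\bigoplus_jT_j\mathcal F$, and $T_jf$ vanishes at infinity. Moreover,
$$\sum_j|T_jf(z)|^2=\|f\|^2,\qquad |T_jW_wf(z)|=|T_jf(z-w)|,\qquad T_je_m(re^{i\theta})=e^{i(m-j)\theta}T_je_m(r),\tag{1}$$
$$(\partial-\bar z/2)T_j=\sqrt{j+1}\,T_{j+1},\qquad(\bar\partial+z/2)T_j=-\sqrt j\,T_{j-1}.\tag{2}$$
With $z=x+iy$, set $\mathcal D=\nabla-i(-y,x)$ and $\mathcal L=-\mathcal D\cdot\mathcal D$. Then $\mathcal LT_j=(4j+2)T_j$. Moyal's formula gives the ambiguity identity
$$T_if(z)\overline{T_jh(z)}=\int\langle f,W_\xi h\rangle\,\overline{T_je_i(\xi)}\,e^{z\bar\xi-\bar z\xi}\,dA(\xi).\tag{3}$$
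The Fourier transform appearing here is unitary on $L^2(dA)$. Finally, $T_ke_k(\xi)=\ell_k(|\xi|^2)$, where $\ell_k(t)=e^{-t/2}L_k(t)$ is the Laguerre function.

The letters $c,C$ denote positive absolute constants.

### 1.2. Main results

**Definition 1.1.** Let $M(k,n)\in[1,\infty]$ be the least $M$ such that
$$\inf_{|\lambda|=1}\|u-\lambda f\|\le M\,\big\||T_ku|-|T_kf|\big\|_2\qquad\text{for all }f\in\mathcal P_n,\ u\in\mathcal F.$$
We also set $\Theta=(n-k)_+^{3/2}/\sqrt n$.

Thus $M(k,n)$ is the supremum of the optimal constants $M(1,k,P_0)$ of [7, Theorem 1.5] over $P_0\in\operatorname{span}\{\Phi_{k,0},\dots,\Phi_{k,n}\}$.

**Theorem 1.2** (Lower bound). *For all $k\ge0$ and $n\ge2$,*
$$M(k,n)\ge c\,\big(n^{1/4}+e^{c\Theta}\big).$$
*This remains true if $u$ is also required to lie in $\mathcal P_n$.*

**Theorem 1.3** (Sharpness). *For all $k\ge0$ and $n\ge2$,*
$$M(k,n)\le n^Ce^{C\Theta}.$$

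**Corollary 1.4.** *For a sequence of windows $k=k(n)$, the constants $M(k,n)$ are bounded by a power of $n$ if and only if $(n-k)_+=O(n^{1/3}\log^{2/3}n)$. If $k=\lfloor\tau n\rfloor$, they grow exponentially for $0\le\tau<1$ and polynomially for $\tau\ge1$.*

*Remark 1.5.* Theorem 1.3 gives $\sup_{k\ge n}M(k,n)\le n^C$, although the ambiguity function of the window vanishes on $k$ circles. Its proof does not use [7, Theorem 1.5]. It therefore also provides a conventional proof of the one-dimensional case of that theorem, whose full proof in [7] is a Lean formalization.

## 2. Proof of Theorem 1.2

Heuristically, signals of degree $n$ occupy a disc of radius $\sqrt n$, and the window spreads each point over a circle of radius $\sqrt k$. If $k<n$, two opposite points of the disc produce disjoint circles. To reach the correct scale near $k=n$, we place squeezed Gaussians at these points.

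### 2.1. Wave packets

For $0<\kappa\le1/4$, let $g_\kappa$ be the unit vector proportional to $e^{-(1/2-\kappa)z^2}$. Then
$$|T_0g_\kappa(x+iy)|^2=2\sqrt{\kappa(1-\kappa)}\;e^{-2(1-\kappa)x^2-2\kappa y^2}.$$

**Lemma 2.1.** *Let $K\ge0$ and $z=x+iy$. Then*
$$\sum_{j\ge K}|T_jg_\kappa(z)|^2\le Ce^{C\kappa^3K-\kappa(K-x^2-2y^2)}\qquad\text{if }x^2\le K,\tag{4}$$
$$\sum_{j\le K}|T_jg_\kappa(z)|^2\le Ce^{C\kappa^3K-\kappa(x^2-K+y^2)/2}\qquad\text{if }x^2\ge K.\tag{5}$$

*Proof.* Expand $W_{-z}g_\kappa$ in monomials and evaluate a Gaussian integral. For $\theta=\pm\kappa$ this gives
$$\sum_j\frac{|T_jg_\kappa(z)|^2}{(1-\theta)^{j+1}}=\int|T_0g_\kappa(\zeta)|^2e^{\theta|\zeta-z|^2}dA(\zeta)\le2\exp\Big(a_\theta x^2+\frac{2\kappa\theta}{2\kappa-\theta}y^2\Big),$$
where $a_\theta=\theta(2-2\kappa)/(2-2\kappa-\theta)$. We have $a_\theta=-\log(1-\theta)+O(\kappa^3)$, $a_\kappa\ge\kappa$ and $a_{-\kappa}\le-\kappa/2$. Markov's inequality now gives (4) for $\theta=\kappa$ and (5) for $\theta=-\kappa$. ∎

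### 2.2. The examples

**Lemma 2.2.** *Suppose that $\|h\|=1$, $\|h-\Pi_nh\|\le\delta$ and $\big\|\min(|T_kh(z)|,|T_kh(-z)|)\big\|_2\le\delta$. Then $M(k,n)\ge c/\delta$.*

*Proof.* Since $u=0$ gives $M\ge1$, we may assume $\delta\le1/2$. Put $p=\Pi_nh$, $f=p(z)+p(-z)$ and $u=p(z)-p(-z)$. By parity $f\perp u$, so $\|u-\lambda f\|=2\|p\|\ge1$ whenever $|\lambda|=1$. The inequality $\big||a+b|-|a-b|\big|\le2\min(|a|,|b|)$ gives $\big\||T_ku|-|T_kf|\big\|_2\le6\delta$. ∎

*Proof of Theorem 1.2.* First let $l=n-k>0$. Take $h=W_dg_\kappa$ with $d=\sqrt{(n+k)/2}$ and $\kappa=c_0\sqrt{l/n}$. By (4) and (5),
$$\|h-\Pi_nh\|^2+\int_{x\le0}|T_kh|^2dA\le C\kappa^{-1}e^{C\kappa^3n-\kappa l/4}.$$
Here $\kappa^3n=c_0^2\kappa l$ and $\kappa l=c_0\Theta$. For small $c_0$, Lemma 2.2 yields
$$M(k,n)\ge cn^{-1/4}e^{c\Theta}.\tag{6}$$
In particular, $M(k,n)\ge cn^{1/4}$ when $k<n/2$.

Next let $k\ge n/2$, and take $h=W_de_0$ with $d=\sqrt n/4$. Its squared coefficients form a Poisson distribution of mean $n/16$, so $\|h-\Pi_nh\|^2\le C/n$. With $t=|z|^2+d^2$,
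$$|T_kh(z)T_kh(-z)|=\frac{(t^2-4d^2x^2)^{k/2}e^{-t}}{k!}\le\frac{t^ke^{-t}}{k!}\,e^{-2kd^2x^2/t^2}.$$
For $t\ge k/2$ we have $|z|^2\ge t/2$, so the angular mean of the last factor is at most $Cd^{-1}\sqrt{t/k}$. The region $t<k/2$ contributes at most $C/k$ to the integral, by Chebyshev's inequality. The whole integral is therefore at most $C/\sqrt n$, and Lemma 2.2 again gives $M(k,n)\ge cn^{1/4}$.

The geometric mean of this bound and (6) gives the exponential term in the theorem. ∎

## 3. Proof of Theorem 1.3

### 3.1. Outline of the proof

We treat two ranges separately.

**Proposition 3.1.** *If $0\le k\le n$ and $n\ge2$, then $M(k,n)\le n^Ce^{C\Theta}$.*

**Proposition 3.2.** *If $n\ge2$ and $k\ge Cn^{12}$, then $M(k,n)\le n^C$.*

In the remaining range $n<k<Cn^{12}$, we have $M(k,n)\le M(k,k)\le k^C$. The two propositions therefore imply Theorem 1.3. Most of the work goes into the first one.

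**Preliminary estimates (Sections 3.2–3.5).** The ambiguity identity controls the low modes of a perturbation $v$, and a circle estimate controls it far from the origin. In between, $T_kv$ could live where $T_kf$ is extremely small. There the ambiguity identity gives no useful information.

**A Harnack inequality (Section 3.6).** If such a perturbation is undetected, we show that $T_kf$ is almost a constant multiple of $T_kv$ on a large domain. The error is small relative to the size of $T_kf$ on that domain.

**Finishing the proof (Section 3.7).** The domain extends so far in the radial direction that this contradicts the decay forced by the degree of $f$.

Proposition 3.2 is proved in Section 3.8.

### 3.2. Reductions

We may assume that $\|f\|=1$ and $\langle u,f\rangle\ge0$. Write $u=f+\epsilon v$ with $\|v\|=1$ and $\epsilon>0$, and set
$$F=T_kf,\qquad V=T_kv,\qquad\eta=\epsilon^{-1}\big||F+\epsilon V|-|F|\big|.$$
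We need a lower bound for $\|\eta\|_2$. Since $\|\eta\|_2\ge1-2/\epsilon$, we may assume $\epsilon\le3$. Pointwise,
$$\big|2\operatorname{Re}(F\bar V)+\epsilon|V|^2\big|\le\eta\,(2|F|+\epsilon|V|).\tag{7}$$

For $h\in\mathcal F$, define
$$\chi_h(\xi)=\langle h,W_\xi v\rangle+\langle v,W_\xi h\rangle,\qquad R^h_{ij}=T_ih\,\overline{T_jv}+T_iv\,\overline{T_jh}.$$
Both $\|\chi_h\|_2$ and $\|\chi_h\|_\infty$ are at most $2\|h\|$. By (3),
$$\|R^h_{kk}\|_2=\big\|\chi_h\,\ell_k(|\cdot|^2)\big\|_2,\qquad\|R^h_{ij}\|_\infty\le\int|\chi_h||T_je_i|\,dA.\tag{8}$$

Let $h_0=f+\epsilon v/2$, so that the left side of (7) is $|R^{h_0}_{kk}|$. For $K\ge n$ we claim that
$$\|\Pi_Kv\|\le5(K+1)\max_{i,j\le K}|R^{h_0}_{ij}(0)|.\tag{9}$$
Let $R=(R^{h_0}_{ij}(0))_{i,j\le K}$ and $a=\langle v,f\rangle$. The number $a$ is real and $1+\epsilon a\ge0$. We have $Rf=af+(1+\epsilon a)\Pi_Kv$ and $\langle Rf,f\rangle=a(2+\epsilon a)$. Hence $|a|\le\|R\|$ and $\|\Pi_Kv\|\le5\|R\|$, which proves (9).

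We will use two further identities. Put $\Psi_h=\sum_{j<k}|T_jh|^2+\frac12|T_kh|^2$. When we differentiate using (2), the sum telescopes to
$$(-\partial_y\Psi_h,\partial_x\Psi_h)=\operatorname{Im}\big(\overline{T_kh}\,\mathcal DT_kh\big).\tag{10}$$
Also, the equation $t\ell_k''+\ell_k'+(k+\frac12-\frac t4)\ell_k=0$ gives
$$\mathcal G(t):=t\,\ell_k'(t)^2+\Big(k+\frac12-\frac t4\Big)\ell_k(t)^2=\int_t^\infty\Big(\ell_k'^2+\frac{\ell_k^2}4\Big).\tag{11}$$

### 3.3. A circle estimate

The following lemma adapts the argument of [7, Proposition 2.10]. It does not require any normalization of $f\in\mathcal P_n$.

**Lemma 3.3.** *Let $I(r)=\int_{|z|\ge r}|V|^2dA$. For $r_0=C(n+k)^4$ and all integers $j\ge0$,*
$$I(r_0+j)\le2^{-j}+C\|\eta\|_2^2.$$

*Proof.* Fix a circle of radius $r\ge C(n+k)^2$, and let $\mathcal E$ be the mean of $|V|^2+|\mathcal DV|^2$ on it. Put $L=\lfloor r^2\rfloor$ and $Q=e^{-iL\theta}V$. Then $|\partial_\theta Q|\le r|\mathcal DV|+|V|$, so $\max|V|^2\le Cr\mathcal E$.

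On the circle, $F=e^{-ik\theta}p(e^{i\theta})$ with $\deg p\le n$. If $p=0$ then $\eta=|V|$, so suppose $p\ne0$. Divide the circle into $L$ equal arcs. The arcs on which $e^{i\theta}$ comes within $r^{-3/2}$ of a zero of $p$ have total angle at most $Cnr^{-3/2}$. They contribute at most $Cnr^{-1/2}\mathcal E$ to the mean of $|V|^2$.

On each remaining arc, $F=ae^\varphi$ with $a$ constant and $|\varphi|\le C(n+k)r^{-1/2}\le1$. If $q$ is the mean of $Q$ on the arc, then
$$\epsilon^{-1}\big||a+\epsilon qe^{iL\theta}|-|a|\big|\le C\eta+|Q-q|+C|\varphi||V|.$$
The left side is at least $|q|/\sqrt2$ on the quarter of the arc where $qe^{iL\theta}$ makes an angle at most $\pi/4$ with $a$. Now square, apply the Poincaré inequality to $Q-q$, and sum over the arcs. The mean of $|V|^2$ is then at most $C$ times that of $\eta^2$, plus $C(n+k)r^{-1/2}\mathcal E$.

Since $\mathcal LV=(4k+2)V$, Caccioppoli's inequality gives $\int_{|z|\ge r}|\mathcal DV|^2dA\le C(k+1)I(r-1)$. Integrating over radii, we obtain
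$$I(r)\le C\|\eta\|_2^2+C(n+k)^2r^{-1/2}I(r-1).$$
For $r\ge r_0$ the last coefficient is at most $1/2$, and we iterate. ∎

### 3.4. Decay along rays

Cauchy's estimate for $W_{-z}h$ reads
$$|T_jh(z)|\le\sqrt{j!}\,\rho^{-j}e^{\rho^2/2}\max_{|\zeta-z|\le\rho}|T_0h(\zeta)|.\tag{12}$$
For $\rho=\sqrt j$, the factor in front is at most $C(j+1)^{1/4}$.

**Lemma 3.4.** *Let $p\in\mathcal P_n$, $r\ge0$, $0<\beta\le\sqrt n/2$ and $\mu\ge-\beta$. Then*
$$S_np(r+2\sqrt n+\mu)\le Cn^2\exp\Big(\frac{C\beta^3}{\sqrt n}-\min(\beta\mu,2\beta\mu)-r(\beta+\mu)\Big)S_np(r).$$

*Proof.* Put $\psi(\rho)=(\rho^2-n)/2-n\log(\rho/\sqrt n)$. This function is convex, with minimum $0$ at $\sqrt n$.

The function $\sum_{j\le n}T_jp(r)W_re_j$ has norm $S_np(r)$, and its Taylor polynomial of degree $n$ at $r$ is $p$. Estimate its Taylor coefficients on the circle of radius $\sqrt n$ about $r$. For $|\xi|\ge\sqrt n$ this gives
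$$|T_0p(r+\xi)|\le(n+1)\,e^{-\psi(|\xi|)-r(\operatorname{Re}\xi-\sqrt n)}S_np(r).$$

Now use (12) at $z=r+2\sqrt n+\mu$, with $j\le n$ and $\rho=\min(\sqrt j,\sqrt n-\beta)$. Since $\sqrt{j!}\rho^{-j}$ increases in $j$ for $j\ge\rho^2$, the factor in front is at most $Cn^{1/4}e^{\psi(\sqrt n-\beta)}$. On the disc in (12) we have $\operatorname{Re}\xi\ge\sqrt n+\beta+\mu$.

Finally, $\psi(\sqrt n-\beta)-\psi(\sqrt n+\beta)\le C\beta^3/\sqrt n$ and $\psi'(\sqrt n+\beta)\in[\beta,2\beta]$. Convexity completes the proof. ∎

Taking $r=0$ and rotating, we obtain, for $i,j\le K$, $0<\beta\le\sqrt K/2$ and $|\xi|\ge2\sqrt K$,
$$|T_je_i(\xi)|\le CK^2\exp\big(C\beta^3/\sqrt K-\beta(|\xi|-2\sqrt K)\big).\tag{13}$$

### 3.5. Dividing by the ambiguity function

Until the end of Section 3.7 we assume $k\le n$. Put
$$\Lambda=\log n+\Theta,\qquad\kappa=\tfrac16(\Lambda/n)^{1/3}\le\tfrac14.$$
Then $\kappa^3n=\Lambda/216$ and $n-k\le36\kappa^2n$.

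Suppose that Proposition 3.1 is false. Then there is a sequence of data $(k,n,f,u)$ along which $\Lambda^{-1}\log\|\eta\|_2\to-\infty$. Every statement below concerns all sufficiently late terms of this sequence. We call a quantity

- *moderate* if its modulus is at most $e^{B\Lambda}$ for some fixed $B$;
- *appreciable* if its modulus is at least $e^{-B\Lambda}$ for some fixed $B$;
- *negligible* if its modulus is at most $e^{-B\Lambda}$ for every fixed $B$.

For functions, these bounds are meant uniformly. Constants and powers of $n$ are moderate, and $\|\eta\|_2$ is negligible. After passing to a subsequence, one of the following holds.

**Case I:** $\kappa\to0$. Then $n\to\infty$ and $k/n\to1$.

**Case II:** $\kappa$ is bounded below. Then $\Lambda$ is comparable to $n$.

**Lemma 3.5.** *Let $n\le K\le n+O(\kappa^2n)$. If $\|h\|$ is moderate and $\|R^h_{kk}\|_2$ is negligible, then $\max_{i,j\le K}\|R^h_{ij}\|_\infty$ is negligible.*

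*Proof.* Fix a large $B$ and put $t_B=n(2+B\kappa^2)^2$. We first show that $\int_{t_B}^\infty\ell_k^2$ is appreciable.

In Case II, recall that the zeros of $L_k$ lie below $4k+2$. Hence $|L_k(t)|\ge1$ for $t\ge5k+2$, which suffices.

In Case I, the formula $L_k(at)=\sum_j\binom kja^j(1-a)^{k-j}L_j(t)$ gives
$$Z(\theta):=\int_0^\infty e^{\theta t}\ell_k^2\,dt=(1-\theta)^{-2k-1}\sum_j\binom kj^2\theta^{2j}.$$
The sum lies between $(1+\theta)^{2k}/(k+1)$ and $(1+\theta)^{2k}$. Thus $\log Z(\theta)=4k\operatorname{artanh}\theta+O(\log n)$ for $0<\theta\le1/2$. Take $\theta=B'\kappa$. By the Paley–Zygmund inequality, the set $\{e^{\theta t}\ge Z(\theta)/2\}$ has $\ell_k^2dt$-measure at least $Z(\theta)^2/(4Z(2\theta))$, which is appreciable. On this set $t\ge4n+(B'^2-C)\kappa^2n$, and this exceeds $t_B$ for a large fixed $B'$.

Choose a negligible $\delta>0$ with $\|R^h_{kk}\|_2\le\delta^2$, and let $Y=\{t\le t_B:|\ell_k(t)|\le\delta\}$. By (11), $\ell_k'$ is appreciable on $Y$. Since $\ell_k$ has at most $k+1$ intervals of monotonicity, $Y$ has negligible length.

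Split the integral in (8) into three parts. The set where $|\ell_k(|\xi|^2)|>\delta$ contributes at most $\delta$. The set where $|\xi|^2\in Y$ contributes a negligible amount. By (13) with $\beta=\kappa\sqrt n$, the set where $|\xi|^2>t_B$ contributes at most $e^{O(\Lambda)-cB\Lambda}$, with implied constant independent of $B$. Since $B$ was arbitrary, the lemma follows. ∎

Applying the lemma to $h_0$ and using (7) and (9), we find that
$$\|\Pi_Kv\|=S_Kv(0)\ \text{ is negligible whenever }K\le n+O(\kappa^2n).\tag{14}$$

### 3.6. A Harnack inequality

**Proposition 3.6.** *Let $E$ be a nonempty connected set on which $S_kv$ is appreciable. Then there are a bounded domain $\Omega\supset E$ and a moderate $m$ such that $F$ has no zeros on $\partial\Omega$ and*
$$\max_{\overline\Omega}|F|\le m\min_{\partial\Omega}|F|,\qquad\max_{\overline\Omega}S_kf\le m\min_{\partial\Omega}S_kf.$$

*Proof.* Write $\Psi=\Psi_v$ and $J=(-\partial_y\Psi,\partial_x\Psi)$. The number $s_0=\inf_E\Psi$ is appreciable. By (2), the derivatives of $\Psi$ of any fixed order are moderate. The same holds for $V$ on any disc of moderate radius about the origin.

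*Step 1: Choosing a regular level.* Integrating (10) along rays gives $\int_{|z|=r}\Psi\,|dz|\le C\sqrt{nI(r)}$. Since $\Psi$ has a moderate Lipschitz constant, Lemma 3.3 shows that $\{\Psi\ge s_0/8\}$ lies in a disc $|z|\le r_1$ with $r_1$ moderate.

We next use a quantitative Sard argument, as in [12]. Let $m_0\ge1$ be a moderate bound for the third derivatives of $\Psi$, and cover the disc by squares of side $a$. On each square, let $p$ be a quadratic Taylor polynomial of $\Psi$. The points of the square with $|\nabla\Psi|\le a^2$ lie in the convex subset where $|\nabla p|\le Cm_0a^2$. Their $\Psi$-values therefore lie in an interval of length $Cm_0a^3$. After enlargement by $a^3$ on each side, these intervals have total length at most $Cm_0r_1^2a$.

Taking $a$ small but appreciable, we find $s\in[s_0/4,s_0/2]$ and an appreciable $\sigma\le s/2$ such that
$$|\nabla\Psi|\ge\sigma\quad\text{on }\{|\Psi-s|\le\sigma\}.$$
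Call the components of this set *collars*. Each is a closed annulus foliated by level curves of $\Psi$. These curves have moderate length, since they are Lipschitz graphs in squares of a small appreciable side. By (10), $V$ is appreciable on the collars.

Let $\Omega$ be the component of $\{\Psi>s\}$ containing $E$. Let $\Omega'$ be its union with the collars of its boundary curves. Suppose that $U$ is a collar or is $\Omega'$. The bounds on $\nabla\Psi$ and $\nabla^2\Psi$ show that every point of $U$ lies in a closed disc of appreciable radius contained in $U$. Any two points of $U$ are joined in $U$ by a path of moderate length. In a collar, follow gradient lines and a level curve. For $\Omega'$, follow gradient lines and a chain of small squares meeting $\overline\Omega$.

The function $e^{|z|^2/2}F$ is a polynomial in $x,y$ of degree at most $2n$. On a disc of radius $\rho$, Markov's inequality states that $\max|\nabla p|\le C(\deg p)^2\rho^{-1}\max|p|$. Apply it on the discs above, shrunk to radius at most $1/r_1$. For each fixed $j$ we obtain
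$$\max_U|\nabla^jF|\le(\text{moderate})\cdot\max_U|F|.\tag{15}$$

*Step 2: The quotient $F/V$ is almost constant on each collar.* Fix a collar $U$ and put $b_U=\epsilon+\max_U|F|$. Write
$$\phi=F/V=-\epsilon/2+b_U(\phi_1+i\phi_2),$$
with $\phi_1,\phi_2$ real. By (15), these two functions and their derivatives of any fixed order are moderate. By (7), $|\phi_1|\le\eta/|V|^2$. Interpolation between $L^2$ and $C^4$ on the discs of Step 1 shows that $\phi_1$ is negligible in $C^3(U)$.

Since $F$ and $V$ solve the same eigenvalue equation, the field $X=\bar V\mathcal DF-F\overline{\mathcal DV}$ is divergence free on all of $\mathbb C$. On $U$, (10) gives
$$X=|V|^2\nabla\phi+2i\phi J.$$
The real part of $\operatorname{div}X=0$ is $2J\cdot\nabla\phi_2=\operatorname{div}(|V|^2\nabla\phi_1)$. Hence, with $q=\nabla\phi_2\cdot\nabla\Psi/|\nabla\Psi|^2$, the field $\nabla\phi_2-q\nabla\Psi$ is negligible in $C^1(U)$. Taking its curl shows that $J\cdot\nabla q$ is negligible. Thus $q$ has negligible oscillation on every level curve $\Gamma\subset U$.

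The flux of $X$ through $\Gamma$ vanishes, and $J$ is tangent to $\Gamma$. Therefore
$$\int_\Gamma q\,|V|^2|\nabla\Psi|\,|dz|=0,$$
so $q$ has a zero on $\Gamma$. It follows that $q$ and $\nabla\phi_2$ are negligible on $U$. Interpolating once more, we find a constant $\gamma_U$ such that
$$\operatorname{Re}\gamma_U=-\epsilon/2,\qquad(F-\gamma_UV)/b_U\ \text{ is negligible in }C^2(U).\tag{16}$$

*Step 3: Replacing $F$ outside $\Omega$.* Let $b=\epsilon+\max_{\Omega'}|F|$. Each component of $\mathbb C\setminus\overline\Omega$ is bounded by a single boundary curve of $\Omega$. Define $G=F$ on $\overline\Omega$. On the complementary component whose boundary has collar $U$, define
$$G=\gamma_UV+\mathbf 1_U\,\vartheta\Big(\frac{\Psi-s}\sigma\Big)(F-\gamma_UV).$$
Here $\vartheta$ is a fixed smooth function, equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-1/2]$.

The function $G$ is smooth and $\|G\|_2/b$ is moderate. By (16), $(G-F)/b$ is negligible on $\Omega'$, and $\|(\mathcal L-4k-2)G\|_2/b$ is negligible. Write $G=\sum_jT_ju_j$. By the Cauchy–Schwarz inequality,
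$$\sum_{j\ne k}\|u_j\|\le C\|(\mathcal L-4k-2)G\|_2.$$
Hence $(G-T_ku_k)/b$ is negligible in both $L^2$ and $L^\infty$.

The function $2\operatorname{Re}(G\bar V)+\epsilon|V|^2$ vanishes outside $\Omega'$, because $\operatorname{Re}\gamma_U=-\epsilon/2$. On $\Omega'$, (7) bounds it by $2b\eta$ plus a negligible multiple of $b$. Consequently Lemma 3.5 applies to $h=(u_k+\epsilon v/2)/b$, with $K=n+1$.

*Step 4: The quotient is almost constant on $\Omega'$.* On $\Omega'$ the function $S_kv$ is appreciable. Set
$$\lambda=(S_kv)^{-2}\sum_{j\le k}T_jh\,\overline{T_jv}.$$
Multiply $R^h_{ij}$ by $T_jv$ and sum over $j\le k$. This shows that $T_ih+\bar\lambda T_iv$ is negligible on $\Omega'$ for $i\le k+1$. Inserting this in the definition of $\lambda$, we see that $\operatorname{Re}\lambda$ is negligible. So $T_ih-\lambda T_iv$ is negligible for $i\le k+1$.

At a point $z_0\in\Omega'$,
$$\nabla\lambda(z_0)=(S_kv(z_0))^{-2}\,\nabla\Big(\sum_{j\le k}T_j\big(h-\lambda(z_0)v\big)\overline{T_jv}\Big)(z_0).$$
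By (2), this is negligible. Thus $\lambda$ differs negligibly from an imaginary constant $i\tau$ on $\Omega'$.

Put $\gamma=i\tau b-\epsilon/2$. Then $(F-\gamma V)/b$ is negligible on $\Omega'$. Since $|V|\le1$ and $\epsilon\le2|\gamma|$, we get $b\le4|\gamma|$. As $V$ is appreciable on $\partial\Omega$, so is $F/b$. This proves the first inequality.

By (10) and (15), the oscillation of $\Psi_f$ on $\Omega'$ is at most a moderate multiple of $b^2$. Since $\Psi_f\le(S_kf)^2\le2\Psi_f$ and $S_kf\ge|F|$, the second inequality follows. ∎

### 3.7. Proof of Proposition 3.1

By Lemma 3.3, $\max|V|$ is appreciable. By (12), there is a point $w$ at which $T_0v$ is appreciable. After a rotation, $w\ge0$.

**Case II.** The squared coefficients of $W_we_0$ form a Poisson distribution of mean $w^2$, so
$$|T_0v(w)|\le\|\Pi_Kv\|+(2^{-K}e^{w^2})^{1/2}.$$
In this case (14) allows $K$ to be any fixed multiple of $n$. Hence $w/\sqrt n\to\infty$.

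We use the minimum modulus theorem [11, Lecture 11]. If $h$ is entire and $|h(0)|=1$, then $\log|h|\ge-C\log\max_{|\xi|\le2eR}|h|$ on $|\xi|\le R$, outside finitely many discs whose radii sum to at most $R/100$.

Apply this to a multiple of $W_{-w}v$, with $R=4\sqrt n$. It shows that $T_0v$ is appreciable on $|z-w|\le4\sqrt n$ outside the exceptional discs. After enlarging and merging them, we may assume that they have disjoint closures and total radius at most $\sqrt n/10$. Let $E$ consist of the part of $[w,w+3\sqrt n]$ outside the discs, together with the boundary circles of the discs that meet this segment.

The set $E$ is connected, so Proposition 3.6 provides a domain $\Omega$. It contains at least half of $[w,w+\sqrt n]$, and it has a boundary point $x=w+t\sqrt n$ with $t\ge2$. On the real axis, $e^{x^2/2}F(x)$ is a polynomial of degree at most $2n$. Remez's inequality states that $\max_I|p|\le(4|I|/|I'|)^{\deg p}\sup_{I'}|p|$ for a measurable subset $I'$ of an interval $I$. It gives
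$$|F(x)|\le(8t)^{2n}e^{-(t-1)w\sqrt n}\max_{\overline\Omega}|F|.$$
The factor is negligible, which contradicts Proposition 3.6.

**Case I.** Put $\beta=\kappa\sqrt n$ and $\Delta=\kappa^2\sqrt n$, so that $\beta\Delta=\Lambda/216$.

*Step 1: Finding a long ellipse.* Moyal's formula gives
$$|T_0v(w)|\le\int|\langle v,W_\zeta g_\kappa\rangle|\,|T_0g_\kappa(w-\zeta)|\,dA(\zeta).$$
Hence $\langle v,W_\zeta g_\kappa\rangle$ is appreciable for some $\zeta=d+iy_0$ with $y_0^2=O(\kappa^2n)$. Replacing $z$ by $-z$ if necessary, we may take $d\ge0$. For every $z$ and $K$,
$$|\langle v,W_\zeta g_\kappa\rangle|\le S_Kv(z)+\Big(\sum_{j>K}|T_jg_\kappa(z-\zeta)|^2\Big)^{1/2}.$$
By (4), there is a fixed $B_1$ such that, for all $K\le2n$, the function $S_Kv$ is appreciable on
$$E_K=\{\zeta+x+iy:\ x^2+2y^2\le K-B_1\kappa^2n\}.$$
By (14), $0\notin E_K$ whenever $K\le n+O(\kappa^2n)$. Therefore
$$(d-\sqrt n)/\Delta\to\infty.\tag{17}$$

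*Step 2: Passing from $S_k$ to $S_n$.* Let $\rho=B_0\Delta$, with $B_0$ a large constant. We claim that $S_ke_m(\rho)\ge c$ for all $m\le n$.

The numbers $|T_je_m(\rho)|^2$, $j\ge0$, form the spectral distribution at $e_m$ of the operator $W_\rho\,z\partial\,W_{-\rho}=(z-\rho)(\partial-\rho)$. This is a Jacobi matrix with diagonal entries $j+\rho^2$ and off-diagonal entries $-\rho\sqrt{j+1}$. The distribution thus has mean $m+\rho^2$, variance $\sigma_m^2=(2m+1)\rho^2$, and fourth central moment at most $C(\sigma_m^4+\sigma_m^2)$.

For $m<n/2$ the claim follows from Markov's inequality. For $m\ge n/2$, the Paley–Zygmund inequality gives mass at least $c$ to the range $j\le m+\rho^2-c\sigma_m$. For large $B_0$,
$$m+\rho^2-c\sigma_m\le n+B_0^2\kappa^4n-cB_0\kappa^2n\le k,$$
which proves the claim.

By (1), the mean of $(S_kf)^2$ over the circle $|z-r|=\rho$ equals $\sum_m|T_mf(r)|^2S_ke_m(\rho)^2$. Hence
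$$S_nf(r)\le C\max_{|z-r|=\rho}S_kf(z).\tag{18}$$

*Step 3: The contradiction.* For a large fixed $B_2$, put $r=d-\sqrt n+B_2\Delta$. The ellipse $E_k$ then contains the closed $\rho$-neighborhood of the segment $[r,\,r+2\sqrt n-2B_2\Delta]$. By (17), $r/\Delta\to\infty$.

Apply Proposition 3.6 to $E_k$. The resulting domain has a boundary point $x=r+2\sqrt n+\mu$ with $\mu\ge-2B_2\Delta\ge-\beta/2$. Lemma 3.4 and (18) give
$$S_kf(x)\le S_nf(x)\le e^{O(\Lambda)-r\beta/2}\max_{\overline\Omega}S_kf.$$
Since $r\beta/\Lambda\to\infty$, the factor is negligible. This again contradicts Proposition 3.6. ∎

### 3.8. Windows of very high order

We now prove Proposition 3.2. We use the bound $|\ell_k|\le1$ and the following estimates of Askey and Wainger [6], where $\nu=4k+2$:
$$|\ell_k(t)|\le\begin{cases}C(\nu t)^{-1/4},&0<t\le\nu/2,\\ C\nu^{-1/3},&\nu/2\le t\le3\nu/2,\\ Ce^{-ct},&t\ge3\nu/2.\end{cases}$$
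For $k\ge1$ they imply $\ell_k(t)^2\le Ck^{-1/2}(t^{-1/2}+t^{-1/6})$. By (3), $\|T_kh\|_4^4=\int|\langle h,W_\xi h\rangle|^2\ell_k(|\xi|^2)^2dA$. Hence, for $\|h\|=1$ and $m\ge1$,
$$\|T_kh\|_4^4\le Ck^{-1/2},\qquad\|T_ke_m\|_4^4=\int_0^\infty\ell_k^2\ell_m^2\,dt\le Ck^{-1/2}m^{-1/6}.\tag{19}$$
For the second estimate, split the integral at $t=m$.

Also, (3) and the generating function of the Laguerre polynomials give
$$\int|T_ke_m|^2e^{-|z|^2}dA=\int_0^\infty\ell_k\ell_me^{-t}dt=\binom{k+m}k2^{-k-m-1}\le Ck^{-1/2}.\tag{20}$$
By (1), it follows that $\int|T_kh|^2dA\le Ck^{-1/2}\|h\|^2$ over every unit disc.

Let $N=C_1n^{12}$, where $C_1$ is a sufficiently large integer. The constants $c,C$ below do not depend on $C_1$.

**Lemma 3.7** (High-frequency estimate). *If $k\ge N$, $f\in\mathcal P_n$ and $h\perp\mathcal P_N$, then*
$$\|h\|\le C\big\||T_kf+T_kh|-|T_kf|\big\|_2.$$

*Proof.* We may assume $\|h\|=1$ and $f\ne0$. Put $F=T_kf$, $H=T_kh$, $\eta=\big||F+H|-|F|\big|$, $\omega=\bar F/|F|$ and $t=|z|^2$. Let $D=C_0n^2$. We choose large constants $B$, $C_0$, $C_1$ in this order, and in particular $D\le\sqrt k$. Consider the radial set
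$$\Sigma=\{|t-k|\ge D\sqrt k,\ t\le Ck^8\}.$$
The functions $T_ke_m$ are orthogonal on annuli. Thus (19) and Lemma 3.3 give
$$\int_\Sigma|H|^2dA\ge\tfrac34-CD^{1/2}N^{-1/12}-C\|\eta\|_2^2\ge\tfrac12-C\|\eta\|_2^2.\tag{21}$$
We estimate the two terms in the identity $|H|^2=2(\operatorname{Re}\omega H)^2-\operatorname{Re}(\omega^2H^2)$.

*The first term.* Let $\tau=Bk^{-1/4}$. Pointwise,
$$|\operatorname{Re}\omega H|\le\eta+|H|^2/\tau+2|F|\mathbf 1_{|F|\le\tau}.$$
By (19), the middle term has $L^2$ norm at most $C/B$.

On a ray, $F=e^{-r^2/2}r^{k-n}p(r)$ with $\deg p\le2n$, and we may ignore rays where $p=0$. Then
$$\frac d{dt}\log|F|^2=\Big(\frac{k-n}t-1\Big)+\operatorname{Re}\frac{p'(r)}{rp(r)}.$$
On $\Sigma$, the bracket has modulus at least $D/(2\sqrt k)$. A zero $a$ of $p$ contributes at most $3/|t-|a|^2|+1/t$ to the last term. Remove $t$-intervals of length $Cn\sqrt k/D$ around $0$ and around each $|a|^2$. On each of the $O(n)$ remaining intervals, the logarithmic derivative has modulus at least $D/(4\sqrt k)$. Consequently $\int_\Sigma|F|^2\mathbf 1_{|F|\le\tau}\,dA\le C\tau^2n^2\sqrt k/D$, and
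$$\int_\Sigma(\operatorname{Re}\omega H)^2dA\le C\big(\|\eta\|_2^2+B^{-2}+B^2/C_0\big).\tag{22}$$

*The second term.* On almost every circle, $F=e^{-ik\theta}p(e^{i\theta})$ with $p\ne0$ of degree at most $n$. There
$$\omega^2H^2=\frac{\bar p}p\sum_{j>2N}c_j(t)e^{ij\theta},\qquad c_j(t)=\sum_{a+b=j}\langle h,e_a\rangle\langle h,e_b\rangle\,T_ke_a(\sqrt t)\,T_ke_b(\sqrt t).$$
Each zero of $p$ contributes at most $4\pi$ to the total variation of $\bar p/p$. The Fourier coefficient of $\bar p/p$ of index $-j$ is therefore at most $2n/j$ in modulus.

By the Laguerre recurrence, $t$ has mean $k+a+1$ and variance $2ka+k+a+1$ under $|T_ke_a|^2dA$. Let $I_j=\{|t-k|\le j+1+\sqrt k\,j^{3/4}\}$. Chebyshev's inequality gives $\int_{I_j^c}|c_j|\,dt\le Cj^{-1/2}$. Moreover, $\sum_j\int|c_j|^2dt=\|H\|_4^4\le Ck^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\Big|\int_\Sigma\omega^2H^2dA\Big|\le CnN^{-1/2}+Cnk^{-1/4}\Big(\sum_{j>2N}\frac{\min(k^8,|I_j|)}{j^2}\Big)^{1/2}.$$
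The sum is at most $C(\log k+\sqrt kN^{-1/4})$, so the right side is at most $CnN^{-1/8}$. Together with (21) and (22), this gives $\|\eta\|_2\ge c$. ∎

*Proof of Proposition 3.2.* We return to the notation of Section 3.2. Let $k\ge t_*:=100N$, and suppose that $\|\eta\|_2\le N^{-8}$.

Average $R^{h_0}_{kk}$ over discs of radius $1/(4\sqrt{t_*})$. By (7) and the consequence of (20), the resulting function has $L^2$ norm at most $CNk^{-1/4}\|\eta\|_2$. The Fourier multiplier of this averaging is at least $1/2$ on $|\xi|^2\le t_*$. Hence
$$\big\|\chi_{h_0}\,\ell_k(|\cdot|^2)\big\|_{L^2(|\xi|^2\le t_*)}\le CN^{-7}k^{-1/4}.\tag{23}$$

We next estimate the length of $Y=\{t\le t_*:|\ell_k(t)|\le N^{-4}k^{-1/4}\}$. The exact formula in (20), with $m=k$, and the pointwise bound on $\ell_k$ give $\int_0^{t_*}\ell_k^2\ge ck^{-1/2}$. By (11), $\mathcal G$ decreases and $(t\mathcal G)'=\frac12(2k+1-t)\ell_k^2$. Thus $\mathcal G\ge c\sqrt k/N$ on $[0,t_*]$, and so $|\ell_k'|\ge ck^{1/4}/N$ on $Y$.

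Each component of $Y$ therefore has length at most $CN^{-3}k^{-1/2}$, and all but at most two components contain a zero of $L_k$. Since $L_k(0)=1$ and $|L_k(z)|\le e^{2\sqrt{k|z|}}$, Jensen's formula allows at most $C\sqrt{kN}$ zeros in $[0,t_*]$. Hence $|Y|\le CN^{-5/2}$.

For $i,j\le N$, split the integral in (8) as in Lemma 3.5. Use (23) where $|\xi|^2\in[0,t_*]\setminus Y$, and use (13) with $\beta=c\sqrt N$ where $|\xi|^2>t_*$. This gives
$$|R^{h_0}_{ij}(0)|\le CN^{-3}+CN^{-5/2}+Ce^{-cN}.$$
By (9), $\|\Pi_Nv\|\le CN^{-3/2}$. Lemma 3.7, applied to $\epsilon(v-\Pi_Nv)$, then gives
$$\|v-\Pi_Nv\|\le C\big(\|\eta\|_2+\|\Pi_Nv\|\big)\le CN^{-3/2}.$$
For large $C_1$ this contradicts $\|v\|=1$. Therefore $M(k,n)\le N^8$. ∎

## 4. Comments, generalizations and extensions

Theorem 1.2 carries over to every dimension. Tensor both functions of an example with a fixed Gaussian in the other variables. For the Hermite window with multi-index $(k_1,\dots,k_d)$, the same lower bound then holds with $k=\min_qk_q$. Our proof of Theorem 1.3 uses level curves in the plane, and we do not claim it for $d\ge2$.

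The results determine $\log M(k,n)$ only up to absolute factors, and the upper bound was obtained by contradiction, without numerical constants. Three questions remain.

1. What is the exact power of $n$ when $k\ge n$? In particular, is $1/4$ correct for $k=2n$?
2. For $\tau<1$, does $n^{-1}\log M(\lfloor\tau n\rfloor,n)$ converge? Our theorems place all its limit points between $c(1-\tau)^{3/2}$ and $C(1-\tau)^{3/2}$.
3. Does the same threshold hold in higher dimensions?
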